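\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\Lh}{L^{\frac12}}
\newcommand{\one}{\mathbf{1}_N}
\newcommand{\JH}{\mathbf{J}_H(x^\star)}

\begin{document}

\title{A Short Convergence Proof for the Distributed Banach-Picard Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Andrade, Figueiredo, and Xavier showed that a network of agents can compute an attractor of the average of their maps with local linear convergence. Their proof rests on the perturbation theory of semisimple eigenvalues. This note proves their result, in full, by examining a single eigenvector. An unstable mode of the distributed iteration satisfies two elementary identities. If such modes existed for arbitrarily small step-sizes, a limit point would be an unstable mode of the centralized iteration. The argument uses no eigenvalue perturbation theorem, no Lyapunov function, and no error recursion. The same two identities also give an explicit range of admissible step-sizes.
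\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} estimation procedures compute a solution of an equation $H(x^\star)=x^\star$ by the \emph{Banach-Picard iteration} $x^{k+1}=H(x^k)$. When the data defining $H$ are spread over a network, no agent can evaluate $H$, and the iteration must be replaced by one that combines local computation with exchanges between neighbours. Andrade, Figueiredo, and Xavier \cite{AFX} proposed such a replacement and proved that it retains local linear convergence. Our subject is the proof of that result.

\subsection{Problem Statement}
Each of $N$ agents, placed at the nodes of a connected undirected graph, knows one map $H_n:\mathbb{R}^d\to\mathbb{R}^d$. Together they seek a fixed point $x^\star$ of
\[
H=\frac1N\sum_{n=1}^N H_n .
\]
We suppose that the maps $H_n$ are differentiable at $x^\star$ and that $x^\star$ is an \emph{attractor}, meaning that
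\begin{equation}\label{attractor}
\rho\big(\JH\big)<1 .
\end{equation}
No contractivity is required of the individual maps. The task is to show that, for every sufficiently small step-size, the algorithm of \cite{AFX} converges locally at a linear rate.

\subsection{Contributions}
We prove both convergence theorems of \cite{AFX}, for the whole parametric family considered there. The difficulty lies in the first, which bounds the spectral radius of the Jacobian of the distributed iteration. We derive it from the eigenvector equation using only the triangle inequality, the spectral theorem for symmetric matrices, and the Bolzano-Weierstrass theorem. The second then follows from Ostrowski's classical theorem, whose short proof is included. As a by-product, we obtain an explicit step-size threshold, where \cite{AFX} asserts only that one exists.

\subsection{Remarks}
First, differentiability of each $H_n$ at $x^\star$ is not an additional hypothesis: it is equivalent to the existence of the Jacobian that appears in both theorems of \cite{AFX}. The continuity of $\mathbf{J}_H$ assumed there is not needed.

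Second, the result does not follow from continuity of the spectral radius. At step-size zero, the Jacobian has the eigenvalue $1$, and one must show that a small positive step-size moves it into the open unit disc.

\subsection{Related Work}
The closest work is \cite{AFX}, which contains the only proof of these particular theorems known to us; the sequel \cite{AFX2} applies them to parameter estimation and principal component analysis. That proof determines the spectrum of the Jacobian at step-size zero and shows that the eigenvalue $1$ is semisimple. It then invokes a theorem in Kato's book \cite{Kato} to select continuous eigenvalue curves, and a theorem of Lancaster \cite{Lancaster} to differentiate the curves issuing from $1$. None of these four steps is needed here.

Related algorithms have been analysed in two other ways. One bounds the error of the network average and the disagreement between agents by coupled recursive inequalities; see Qu and Li \cite{QuLi} and Yuan \emph{et al.} \cite{Yuan}. The other, developed by Carnevale \emph{et al.} \cite[Theorem II.5]{Carnevale1}, \cite{Carnevale2}, views the algorithm as a singularly perturbed system. These works make global assumptions, but their methods could be adapted to the linearization studied here. Doing so requires a change to slow and fast coordinates, a stability proof for the fast block, a norm or Lyapunov function for each block, and estimates of the coupling terms. Our proof avoids these steps as well.

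Several of our ingredients are borrowed. Averaging over the agents to cancel the communication terms is standard, as in \cite{QuLi}. Treating the eigenvalues of the network matrix one at a time, and separating an algorithm into a centralized part and a consensus part, are familiar from control-theoretic analyses \cite{Sundararajan,Han,VanScoy}. Projecting an eigenvector equation and scaling out a small parameter is the classical computation behind first-order perturbation formulas \cite{Kato,Lancaster}. Our observation is that, applied to a supposedly unstable eigenvector, this computation settles the question without the surrounding theory. The auxiliary maps, the elimination of the second variable, and the reduction of Theorem~\ref{thm2} to Ostrowski's theorem follow \cite{AFX}.

\subsection{Organization of the Paper}
Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:conv} states and proves the two theorems. Section~\ref{sec:int}, on which those proofs do not depend, interprets the argument and extracts a step-size bound. Section~\ref{sec:concl} concludes, and the appendix proves Ostrowski's theorem.

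\subsection*{Notation}
We write $\mathbf{J}_G(x)$ for the Jacobian of $G$ at $x$, $\rho(M)$ for the spectral radius of $M$, and $M^+$ for its pseudoinverse. The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm, $\otimes$ for the Kronecker product, and $\one$ for the all-ones vector. Stacked vectors are written $(u,v)$. Real matrices also act on complex vectors. Convergence \emph{at a linear rate} means that the error is $O(\sigma^k)$ for some $0<\sigma<1$.

\section{The Distributed Algorithm}\label{sec:alg}
For $z=(z_1,\dots,z_N)\in\mathbb{R}^{dN}$, set
\[
R(z)=\big(H_1(z_1)-z_1,\dots,H_N(z_N)-z_N\big).
\]
Let $L$ be a real $dN\times dN$ matrix such that
\begin{description}
\item[a)] $L$ is symmetric and positive semidefinite;
\item[b)] $\ker(L)=\{\one\otimes x: x\in\mathbb{R}^d\}$.
\end{description}
Given $\alpha,\beta,\eta>0$ and $z^0$, the parametric algorithm of \cite{AFX}, modelled on EXTRA \cite{EXTRA}, is
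\begin{equation}\label{alg}
\begin{aligned}
z^1&=z^0+\alpha R(z^0)-\eta Lz^0,\\
z^{k+2}&=(2I-\eta L)z^{k+1}-(I+\beta^2L-\eta L)z^k\\
&\quad+\alpha\big(R(z^{k+1})-R(z^k)\big).
\end{aligned}
\end{equation}
In \cite{AFX}, $L$ also respects the sparsity of the graph, which makes \eqref{alg} distributed, and satisfies $\rho(L)<2$. The two theorems need neither property. Algorithm~1 of \cite{AFX} is the case $\eta=1$, $\beta^2=\frac12$, $L=I-W$, with $W$ built from the Metropolis weights.

\section{Convergence Analysis}\label{sec:conv}

\subsection{Auxiliary Maps}
Let $P=\frac1N\one\one^T\otimes I_d$. This matrix replaces every block of a vector by the average of the blocks, and is the orthogonal projector onto $\ker(L)$. Let the columns of $\tilde U$ be an orthonormal basis of $\operatorname{range}(L)$. Since $\Lh$ has the same kernel and range as $L$, the matrix $\Lh\tilde U$ is injective, and
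\begin{equation}\label{proj}
\tilde U\tilde U^T=I-P,\quad P\Lh=0,\quad \Lh\tilde U\tilde U^T=\Lh .
\end{equation}
As in \cite{AFX}, consider the maps
\begin{align*}
F(z,w)&=\begin{bmatrix}z+\alpha R(z)-\eta Lz+\beta\Lh w\\ w-\beta\Lh z\end{bmatrix},\\
\tilde F(z,\tilde w)&=\begin{bmatrix}z+\alpha R(z)-\eta Lz+\beta\Lh\tilde U\tilde w\\ \tilde w-\beta\tilde U^T\Lh z\end{bmatrix},
\end{align*}
where $w\in\mathbb{R}^{dN}$ and $\tilde w\in\mathbb{R}^{d(N-1)}$, and put
\[
z^\star=\one\otimes x^\star,\qquad w^\star=-\frac{\alpha}{\beta}(\Lh)^+R(z^\star).
\]
The equation $H(x^\star)=x^\star$ says that $PR(z^\star)=0$, that is, $R(z^\star)\in\operatorname{range}(L)$. Hence $\beta\Lh w^\star=-\alpha R(z^\star)$. Since also $\Lh z^\star=0$, the point
\[
\psi(x^\star)=(z^\star,\tilde U^Tw^\star)
\]
is fixed by $\tilde F$.

\subsection{Connection between $F$ and \eqref{alg}}
Consider the iteration
\begin{equation}\label{picard}
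(z^{k+1},w^{k+1})=F(z^k,w^k).
\end{equation}
Subtracting consecutive $z$-updates and using $w^{k+1}-w^k=-\beta\Lh z^k$ gives the recursion in \eqref{alg}. The choice $w^0=0$ gives its first step. It therefore suffices to study \eqref{picard}.

\subsection{Convergence Theorems}
For each eigenvalue $\lambda$ of $L$, let
\[
p_\lambda(\mu)=\mu^2+\eta\lambda\mu+\beta^2\lambda .
\]
The following are Theorems 1 and 2 of \cite{AFX}.

\begin{theorem}\label{thm1}
Let $\eta,\beta>0$ be such that, for every eigenvalue $\lambda>0$ of $L$,
\begin{equation}\label{roots}
p_\lambda(\mu)\neq0\quad\text{for all }\mu\in\mathbb{C}\text{ with }|1+\mu|\ge1 .
\end{equation}
Then there is $\alpha^\star>0$ such that $\rho\big(\mathbf{J}_{\tilde F}(\psi(x^\star))\big)<1$ whenever $0<\alpha<\alpha^\star$.
\end{theorem}

\begin{rem}\label{rem1}
In \cite{AFX}, each root $\gamma$ of each $p_\lambda$ is required to satisfy $|1+\gamma|\le1$, with equality exactly when $\lambda=0$. As $p_0(\mu)=\mu^2$, this is equivalent to \eqref{roots}. It holds when $\eta=1$, $\beta^2=\frac12$, and $\rho(L)<2$: for $0<\lambda<2$, the discriminant $\lambda^2-2\lambda$ is negative, so the roots are conjugate and $|1+\gamma|^2=p_\lambda(-1)=1-\lambda/2<1$.
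\end{rem}

\begin{theorem}\label{thm2}
Let $\alpha,\beta,\eta$ be any parameters for which $\rho\big(\mathbf{J}_{\tilde F}(\psi(x^\star))\big)<1$. Then $\psi(x^\star)$ has a neighbourhood $\mathcal V$ with the following property. If a trajectory of \eqref{picard}, started at an arbitrary $(z^0,w^0)$, satisfies $(z^k,\tilde U^Tw^k)\in\mathcal V$ for some $k$, then it converges at a linear rate to
\[
\big(\one\otimes x^\star,\ Pw^0+w^\star\big).
\]
\end{theorem}

\subsection{Proof of Theorem \ref{thm1}}
Let $K$ be the block-diagonal matrix with blocks $\mathbf{J}_{H_n}(x^\star)$, so that
\begin{equation}\label{avg}
PK(\one\otimes x)=\one\otimes\JH x,\qquad x\in\mathbb{C}^d .
\end{equation}
The Jacobian of $\tilde F$ at $\psi(x^\star)$ is
\[
C(\alpha)=I+\begin{bmatrix}\alpha(K-I)-\eta L&\beta\Lh\tilde U\\-\beta\tilde U^T\Lh&0\end{bmatrix}.
\]

\begin{lemma}\label{lem}
Let $0<\alpha\le1$, and let $1+\mu$ be an eigenvalue of $C(\alpha)$ with $|1+\mu|\ge1$. Then there are a unit vector $u\in\mathbb{C}^{dN}$ and a number $\tau\in\mathbb{C}$ with $|\tau|\le1$ such that
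\begin{align}
(\mu^2I+\eta\mu L+\beta^2L)\,u&=\alpha\mu(K-I)u,\label{A}\\
Pu&=\tau PKu.\label{B}
\end{align}
\end{lemma}

\begin{proof}
An associated eigenvector $(u,v)$ satisfies
\begin{align}
\mu u&=\alpha(K-I)u-\eta Lu+\beta\Lh\tilde Uv,\label{e1}\\
\mu v&=-\beta\tilde U^T\Lh u.\label{e2}
\end{align}
If $u=0$, then \eqref{e1} and the injectivity of $\Lh\tilde U$ give $v=0$. We may therefore normalize so that $\|u\|=1$.

Multiplying \eqref{e1} by $\mu$ and substituting \eqref{e2} gives \eqref{A}, by \eqref{proj}. Multiplying \eqref{e1} by $P$ gives $(\mu+\alpha)Pu=\alpha PKu$. Since
\[
|\mu+\alpha|\ge|1+\mu|-(1-\alpha)\ge\alpha,
\]
we may take $\tau=\alpha/(\mu+\alpha)$ in \eqref{B}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Suppose that $\rho(C(\alpha_j))\ge1$ for a sequence $\alpha_j\to0$ in $(0,1]$, and take $(\mu_j,\tau_j,u_j)$ as in Lemma~\ref{lem}. These triples are bounded, because $|1+\mu_j|\le\|C(\alpha_j)\|$. Let $(\mu,\tau,u)$ be a limit point. Then $|1+\mu|\ge1$, $|\tau|\le1$, $\|u\|=1$, and \eqref{A} and \eqref{B} hold with $\alpha=0$.

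Let $e$ be a real eigenvector of $L$ with eigenvalue $\lambda>0$. Multiplying \eqref{A} by $e^T$ gives $p_\lambda(\mu)\,e^Tu=0$, so $e^Tu=0$ by \eqref{roots}. Such eigenvectors span $\operatorname{range}(L)$, and hence $u=\one\otimes x$ for some nonzero $x\in\mathbb{C}^d$. By \eqref{avg}, identity \eqref{B} now reads
\[
x=\tau\,\JH x .
\]
This is impossible, since $\rho\big(\tau\JH\big)<1$ by \eqref{attractor}.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}
Let $\mathcal V$ be the ball that Ostrowski's theorem (Theorem~\ref{ost}) provides for $\tilde F$ at $\psi(x^\star)$. By \eqref{proj}, the points $y^k=(z^k,\tilde U^Tw^k)$ satisfy $y^{k+1}=\tilde F(y^k)$. Once they enter $\mathcal V$, they thus converge to $\psi(x^\star)$ at a linear rate.

Also by \eqref{proj}, $Pw^k=Pw^0$ for all $k$. Since $Pw^\star=0$,
\[
w^k-(Pw^0+w^\star)=\tilde U\big(\tilde U^Tw^k-\tilde U^Tw^\star\big).
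\]
The distance from $(z^k,w^k)$ to the claimed limit is therefore exactly $\|y^k-\psi(x^\star)\|$. \qed

\section{Intuition for \eqref{A} and \eqref{B}}\label{sec:int}
The two identities make opposing demands on an unstable mode. By \eqref{A}, its disagreement $(I-P)u$ is at most of order $\alpha$, because the network damps disagreement. By \eqref{B}, its disagreement is bounded away from zero, because agents in agreement see only the contractive map $H$. The step-size has been absorbed into $\tau$, which is why \eqref{B} remains informative as $\alpha\to0$.

Quantifying the two demands is a small-gain argument, a principle used in distributed optimization in \cite{DIGing}. For $N\ge2$, define
\[
g=\max_{\lambda}\sup_{|1+\mu|\ge1}\Big|\frac{\mu}{p_\lambda(\mu)}\Big|,\quad
h=\sup_{|\tau|\le1}\big\|(I-\tau PK)^{-1}\big\|,
\]
where $\lambda$ ranges over the positive eigenvalues of $L$. Thus $g$ depends only on $L,\eta,\beta$, and $h$ only on the agents' maps.

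\begin{proposition}
Under \eqref{roots}, both $g$ and $h$ are finite, and Theorem~\ref{thm1} holds with
\[
\alpha^\star=\min\Big\{1,\ \frac{1}{g\,h\,\|K-I\|}\Big\}.
\]
\end{proposition}

\begin{proof}
Each function $\mu/p_\lambda(\mu)$ is continuous on the closed set $|1+\mu|\ge1$ and vanishes at infinity, so $g<\infty$. If $|\tau|\le1$ and $u=\tau PKu$, then $u=\one\otimes x$ with $x=\tau\JH x$, so $u=0$. Thus $I-\tau PK$ is invertible on the closed unit disc, and $h<\infty$ by compactness. Also, $K\ne I$ by \eqref{attractor}.

Suppose that $0<\alpha\le1$ and $\rho(C(\alpha))\ge1$, and apply Lemma~\ref{lem}. Writing \eqref{A} in an orthonormal eigenbasis of $L$ gives $\|(I-P)u\|\le\alpha g\|K-I\|$. Writing \eqref{B} as $(I-\tau PK)u=(I-P)u$ gives $1\le h\|(I-P)u\|$. Hence $\alpha\ge\alpha^\star$.
\end{proof}

\begin{rem}
For the parameters of Remark~\ref{rem1}, we have $g\le4/\lambda_+$, where $\lambda_+$ is the least positive eigenvalue of $L$. Indeed, by the maximum modulus principle it is enough to consider $|1+\mu|=1$ with $\mu\ne0$. There $m=|\mu|^2=-2\operatorname{Re}\mu$ lies in $(0,4]$, and expanding $|\mu+\lambda+\lambda/(2\mu)|^2$ gives
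\[
\Big|\frac{p_\lambda(\mu)}{\mu}\Big|^2=\Big(1-\frac\lambda2\Big)(m-\lambda)+\frac{\lambda^2}{4m}.
\]
If $m\ge\lambda$, this is at least $\lambda^2/16$. If $m<\lambda$, the inequality $m-\lambda\ge-\lambda^2/(4m)$ shows that it is at least $\lambda^3/(8m)\ge\lambda^2/8$.
\end{rem}

\section{Conclusion and Future Work}\label{sec:concl}
The local linear convergence of the distributed Banach-Picard iteration comes down to two operations on one eigenvector equation: eliminating the second variable and averaging over the agents. Passing to a limit in the resulting identities proves the theorem of \cite{AFX}, and taking norms gives a step-size threshold. We do not claim that this threshold is sharp. It also involves the Jacobians at the unknown point $x^\star$, and we leave open how the agents could estimate it while the algorithm runs.

\appendices
\section{Auxiliary Result}
The following theorem and the method of proof are classical; see \cite[Section 10.1]{Ortega}.

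\begin{theorem}[Ostrowski]\label{ost}
Let $G:\mathbb{R}^q\to\mathbb{R}^q$ be differentiable at a fixed point $y^\star$, with $\rho(\mathbf{J}_G(y^\star))<1$. Then there are a norm $\|\cdot\|_*$, a ball $\mathcal V$ of that norm centred at $y^\star$, and $0<\sigma<1$ such that
\[
\|G(y)-y^\star\|_*\le\sigma\|y-y^\star\|_*\quad\text{for all }y\in\mathcal V .
\]
In particular, an orbit of $G$ that enters $\mathcal V$ stays there and converges to $y^\star$ at a linear rate.
\end{theorem}

\begin{proof}
Let $M=\mathbf{J}_G(y^\star)$ and choose $\rho(M)<\theta<\sigma<1$. The series $\|y\|_*=\sum_{k\ge0}\theta^{-k}\|M^ky\|$ converges and defines a norm with $\|My\|_*\le\theta\|y\|_*$. By differentiability, on a small enough ball,
\[
\|G(y)-y^\star-M(y-y^\star)\|_*\le(\sigma-\theta)\|y-y^\star\|_* .
\]
The triangle inequality gives the claim.
\end{proof}

\end{document}
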